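\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title{Metric entropy in pulse duration determines, up to logarithms, the high-precision query cost of convex variational optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrow and Napp bounded the number of gradient measurements needed to optimize a variational quantum circuit over a region on which its objective is convex. They gave one bound for Euclidean stochastic gradient descent and one for $l_1$ mirror descent, and asked which geometry is the natural one. We answer the worst-case, high-precision form of this question in their black-box model. To each convex body of $p$ parameters and each vector of measurement normalizations we associate a reweighted Gaussian width $W$. For all sufficiently small $\epsilon$, the optimal query cost lies between $\Omega(W^2/(\epsilon^2\log p))$ and $O(W^2/\epsilon^2)$, and both ends are attained. The lower bound allows adaptive queries of any order on any ansatz. With $\log^5p$ in place of $\log p$, it holds for 2-local Hamiltonians as soon as $\epsilon\le W/\mathrm{poly}(p)$. We then show that, up to logarithms, $W$ is determined by the covering numbers of the body in the weighted $l_1$ distance between pulse durations. It follows that the better of the two original bounds, optimally rescaled, can be improved by at most a factor $\widetilde O(p)$. A factor of $p$ is gained for monotone schedules.
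\end{abstract}

\section{Introduction}

\subsection{Variational algorithms in a convex region}

A variational algorithm prepares trial states
\[
|\theta\rangle=e^{-iA_p\theta_p/2}\cdots e^{-iA_1\theta_1/2}|\Psi\rangle
\]
and tries to minimize $f(\theta)=\langle\theta|H|\theta\rangle$ over a feasible set $\X\subset\R^p$. Harrow and Napp \cite{HN} modeled the quantum device as an oracle that makes one Pauli measurement per query. A query for $\partial_jf(\theta)$ returns an unbiased estimate with values $\pm\Gamma_j$. The normalization $\Gamma_j$ comes from the Pauli expansions of $H$ and $A_j$.

Suppose that $f$ is convex on $\X$, and let $R_1$ and $R_2$ be the $l_1$ and Euclidean radii of $\X$. The first row of \cite[Table 1]{HN} gives two bounds on the number of queries needed for expected error $\epsilon$:
\begin{equation}\label{eq:HN}
O\big(R_2^2\|\Gamma\|_1^2/\epsilon^2\big)
\qquad\text{and}\qquad
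\widetilde O\big(R_1^2\|\Gamma\|_2^2/\epsilon^2\big).
\end{equation}
The first uses stochastic gradient descent (SGD), and the second uses stochastic mirror descent (SMD) with an $l_1$ setup. The $l_1$ norm has a physical meaning, since it measures total pulse duration. However, neither bound dominates the other. Harrow and Napp left open whether the Euclidean geometry, the $l_1$ geometry or some third one is appropriate. Their lower bounds concern a particular family of 1-local Hamiltonians, on which SGD and SMD perform alike.

We determine, for each feasible set, how far \eqref{eq:HN} can be improved.

\subsection{Summary of results}

Let $\Q(\epsilon)$ be the optimal worst-case number of queries for given $\X$ and $\Gamma$, under the promise that $f$ is convex on $\X$ (Definition~\ref{def:Q}). Throughout, $\X$ is a convex body, $p\ge3$, and $c,C$ are positive universal constants.

\subsubsection*{Upper and lower bounds for every feasible set}

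Let $g$ be a standard Gaussian vector, and let $q$ range over probability vectors with positive entries. Define
\begin{equation}\label{eq:W}
W:=\min_q\ \E\max_{\theta\in\X}\sum_{j=1}^p\frac{\Gamma_j}{\sqrt{q_j}}\,g_j\theta_j .
\end{equation}
One should think of $q_j$ as the share of the measurements spent on parameter $j$.

\begin{theorem}[Informal]\label{thm:inf1}
For every $\X$ and $\Gamma$, and all sufficiently small $\epsilon$,
\[
\frac{c\,W^2}{\epsilon^2\ln p}\le\Q(\epsilon)\le\frac{C\,W^2}{\epsilon^2}.
\]
Up to constants, the simplex attains the left side and boxes attain the right side. If $H$ is required to be 2-local, the lower bound $cW^2/(\epsilon^2\ln^5p)$ holds for all $\epsilon\le Wp^{-C}$.
\end{theorem}

The upper bound uses first-order queries whose coordinates are drawn from a fixed distribution. The difficulty in the lower bound is that an algorithm may move its measurements to the coordinates that turn out to matter. For linear objectives this can save a polynomial factor (Section~\ref{sec:linear}). We show that adding a suitable convex function, known to the algorithm, reduces the saving to a single logarithm.

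\subsubsection*{The natural geometry}

Let $N(r)$ be the least number of balls of radius $r$ that cover $\X$ in the weighted pulse-duration distance $\sum_j\Gamma_j|\theta_j-\theta_j'|$. Put
\[
S:=\sup_{r>0}\ r\sqrt{\ln N(r)} .
\]

\begin{theorem}[Informal]
For every $\X$ and $\Gamma$, we have $cS\le W\le CS\ln^3p$. Hence, for sufficiently small $\epsilon$, $\Q(\epsilon)$ equals $S^2/\epsilon^2$ up to powers of $\ln p$.
\end{theorem}

Thus the distance proposed in \cite{HN} does govern the problem. It does so through covering numbers, and the radius alone is not enough.

\subsubsection*{How far the SGD and SMD bounds can be improved}

The bounds \eqref{eq:HN} depend on the units chosen for each parameter, so we compare them after optimizing the units. Ignoring logarithms, and for sufficiently small $\epsilon$, we find the following. The SMD bound is never worse than the SGD bound. It is optimal whenever $\X$ is invariant under changing the signs of individual parameters. In general it exceeds the optimal cost by at most a factor of $p$. This factor occurs when the parameters must form a monotone schedule, as they might in a discretized anneal. Table~\ref{tab:examples} gives examples.

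\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Feasible set & SGD bound & SMD bound & Optimal cost\\
\midrule
$\|\theta\|_\infty\le1$ & $O(p^3)$ & $\widetilde O(p^3)$ & $\Theta(p^3)$\\
$\|\theta\|_2\le1$ & $O(p^2)$ & $\widetilde O(p^2)$ & $\Theta(p^2)$\\
$\theta\ge0,\ \sum_j\theta_j\le1$ & $O(p^2)$ & $\widetilde O(p)$ & $\Theta(p)$\\
$0\le\theta_1\le\dots\le\theta_p\le1$ & $O(p^3)$ & $\widetilde O(p^3)$ & $\Theta(p^2)$\\
\bottomrule
\end{tabular}
\caption{The coefficient of $1/\epsilon^2$ in the query cost for small $\epsilon$, with all $\Gamma_j=1$. The middle columns evaluate \eqref{eq:HN}. The last column is derived in Section~\ref{sec:geometry}.}
\label{tab:examples}
\end{table}

These are worst-case results about the oracle of \cite{HN}. They do not say which landscapes occur in applications, and they do not cover a promise of strong convexity.

\subsection{Related work}

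Lower bounds for stochastic convex optimization go back to Nemirovski and Yudin \cite{NY}; see also \cite{ABRW}. For oracles that return a whole gradient vector, Srebro, Sridharan and Tewari \cite{SST} showed that mirror descent is nearly optimal for a broad class of online problems. Levy and Duchi \cite{LD} found the optimal rates on sign-symmetric, quadratically convex sets. The closest result for oracles that reveal one coordinate is due to Acharya, Canonne, Mayekar and Tyagi \cite{ACMT}. They proved that random coordinate descent is optimal, even against adaptive sampling, for the worst set of a given Euclidean diameter. Our bounds apply to each body separately and assume no symmetry.

Choosing a measurement design to minimize a Gaussian width, as in \eqref{eq:W}, is an idea of Katz-Samuels, Jain, Karnin and Jamieson \cite{KJKJ} from linear bandits. Maiti, Xu and Jamieson \cite{MXJ} recently showed that such a width gives the \emph{nonadaptive} cost of finding an $\epsilon$-best arm. They also showed that adaptive algorithms can beat it polynomially. Theorem~\ref{thm:inf1} shows that convex objectives behave differently in our coordinate model.

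Our algorithm belongs to the family of perturbed-leader and random-playout methods \cite{RSS,ALST}. The reduction of an arbitrary oracle query to a biased coin is taken from \cite[Section 5.4]{HN}. Lemma~\ref{lem:projection} combines a change of density, in the spirit of Lewis \cite{Lewis}, with Milman and Pisier's use of $K$-convexity to relate Gaussian width to projections \cite{MP}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and states the known results we use. Section~\ref{sec:model} describes the oracle. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:geometry} relates $W$ to covering numbers and to \eqref{eq:HN}. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Conventions and notation}

A convex body is a compact convex set with nonempty interior. The symbol $\odot$ denotes the coordinatewise product, and square roots of vectors are taken coordinatewise. The vectors $g,g'$ are standard Gaussian and independent of everything else. The constants $c,C$ may change from line to line.

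For a compact convex set $A$, let $h_A(z)=\max_{y\in A}\ip zy$, and let $\xi_A(z)$ be a Borel choice of maximizer. Then $\xi_A(z)$ is a subgradient of $h_A$ at $z$. In particular, the $j$th coordinate of $\xi_A(z)$ is nondecreasing in $z_j$. The Gaussian width of $A$ is $\E h_A(g)$. Comparison with a segment shows that the Euclidean diameter of $A$ is at most $\sqrt{2\pi}\,\E h_A(g)$.

\subsection{Requisite results}

\begin{fact}[Hypercontractivity \cite{Nelson}]\label{fact:hyper}
For $\tau\in[0,1]$ and a bounded Borel function $n$, let $U_\tau n(u)=\E\,n(\tau u+\sqrt{1-\tau^2}\,g)$. Then $\|U_\tau n\|_2\le\|n\|_{1+\tau^2}$, where the norms refer to standard Gaussian measure.
\end{fact}

\begin{fact}[Pisier's $K$-convexity bound {\cite[Chapter 2]{Pisier}}]\label{fact:K}
Let $\|\cdot\|$ be a norm on $\R^p$, and let $\zeta:\R^p\to\R^p$ be a Borel map into its unit ball. Then the matrix $M=\E[\zeta(g)g^\top]$ satisfies $\E\|Mg\|\le C\ln p$.
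\end{fact}

\begin{fact}\label{fact:convex}
Let $A\subset\R^k$ be a convex body.
\begin{enumerate}
\item[(i)] (Sudakov \cite{Pisier}.) If $N$ is the least number of Euclidean balls of radius $r$ that cover $A$, then $r\sqrt{\ln N}\le C\,\E h_A(g)$.
\item[(ii)] (Urysohn \cite{Pisier}.) $\vol(A)^{1/k}\le C\,\E h_A(g)/k$.
\item[(iii)] (Rogers--Shephard \cite{RS}.) $\vol(A-A)\le4^k\vol(A)$.
\end{enumerate}
\end{fact}

\begin{fact}[Brascamp--Lieb \cite{BL}]\label{fact:BL}
If a probability density is the product of a log-concave function and a Gaussian density of covariance $\nu^2I$, then its covariance is at most $\nu^2I$.
\end{fact}

\begin{fact}[Audibert--Bubeck \cite{AB}]\label{fact:INF}
There is a policy for the $k$-armed bandit, whose sampling distribution is a function of its past observations, with the following guarantee. For losses $\ell_{t,i}\in[0,1]$ that may depend on earlier rounds, its choices $I_t$ satisfy $\max_i\E\sum_{t\le T}(\ell_{t,I_t}-\ell_{t,i})\le C\sqrt{kT}$.
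\end{fact}

\section{Black-box formulation}\label{sec:model}

\subsection{The sampling oracle}

Write $H=\sum_l\alpha_lP_l$, where $\alpha_l>0$ and the $P_l$ are signed Pauli strings. A query to the oracle of \cite{HN} names an ansatz, a parameter vector, and a partial derivative of any order, including order zero. The oracle expands this derivative into nested commutators of Pauli terms. It discards those that vanish because of disjoint supports. It then samples a remaining term in proportion to its coefficient and estimates it with one measurement. We need two properties of this procedure.

\begin{enumerate}
\item[(O1)] For an ansatz $\Theta$, a query for $\partial_jf(\theta)$ returns an unbiased estimate with values $\pm\Gamma_j(H,\Theta)$. Here $\Gamma_j(H,\Theta)$ is the sum of the products of coefficients over all pairs formed by a term of $A_j$ and a term of $H$ that meets its light cone.
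\item[(O2)] On any query, the oracle selects $P_l$ with probability proportional to $\alpha_lw_l$. The weight $w_l\ge0$ depends only on the query and the support of $P_l$. The answer is $\pm\sum_l\alpha_lw_l$, and the law of its sign depends only on the query and the selected $P_l$.
\end{enumerate}

\subsection{Query complexity}

\begin{definition}\label{def:Q}
Fix a convex body $\X\subset\R^p$ and a positive vector $\Gamma$. A Hamiltonian $H$ is \emph{admissible} for a $p$-parameter ansatz $\Theta$ if $f$ is convex on $\X$ and $\Gamma_j(H,\Theta)\le\Gamma_j$ for all $j$. Let $\Q(\epsilon)$ be the least $T$ with the following property. For every $\Theta$, some algorithm making at most $T$ queries outputs, for every admissible $H$, a point $\hat\theta\in\X$ with
\[
\E f(\hat\theta)-\min_\X f\le\epsilon .
\]
\end{definition}

As in \cite[Section 4]{HN}, the output is a parameter vector for the given ansatz. The queries are unrestricted. They may be adaptive, have any order, and use other ans\"atze or points outside $\X$. Classical computation is free.

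Replacing $\theta_j$ by $x_j=\Gamma_j\theta_j$ and $A_j$ by $A_j/\Gamma_j$ changes none of $\Q$, $W$ and $S$. \emph{In all proofs we therefore take $\Gamma_j=1$ and call the parameter vector $x$.}

\subsection{Balanced coordinates}

At the optimal design, each coordinate contributes to the width in proportion to its share of the measurements.

\begin{lemma}\label{lem:balance}
The minimum in \eqref{eq:W} is attained. Let $q$ be a minimizer, and put $\sigma_j=q_j^{-1/2}$, $K=\sigma\odot\X$ and $\xi=\xi_K$. Then $\E h_K(g)=W$, and
\begin{equation}\label{eq:balance}
\E[g_j\xi_j(g)]=Wq_j\qquad\text{for all }j.
\end{equation}
\end{lemma}

\begin{proof}
We are minimizing $w(\sigma)=\E h_\X(\sigma\odot g)$ subject to $\sum_j\sigma_j^{-2}=1$. The body contains a segment parallel to each axis, so $w(\sigma)\to\infty$ when any $\sigma_j\to\infty$. Hence the minimum is attained.

The Lipschitz function $h_\X$ is differentiable almost everywhere. By dominated convergence, $w$ is differentiable and $\sigma_j\partial_jw=\E[g_j\xi_j(g)]$. The Lagrange condition makes these numbers proportional to $\sigma_j^{-2}=q_j$. Their sum is $\E h_K(g)=W$.
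\end{proof}

The symbols $q,\sigma,K,\xi$ keep this meaning below. By Cauchy--Schwarz,
\begin{equation}\label{eq:l1l2}
\|x\|_1\le\|\sigma\odot x\|_2 .
\end{equation}

\section{A general upper bound}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
For every integer $T\ge p\ln p$, there is an algorithm that makes $T$ first-order queries at points of $\X$ and has expected error at most $11W/\sqrt T$ on every admissible instance. In particular, $\Q(\epsilon)=O(W^2/\epsilon^2+p\ln p)$ for all $\epsilon>0$.
\end{theorem}

Put $\bar q_j=(q_j+1/p)/2$. Let $Z_n$ be a sum of $n$ independent steps $\pm e_J/\bar q_J$, each with $J\sim\bar q$ and a uniform sign. Define
\[
\Phi(z)=\frac1T\sum_{n=0}^{T-1}\E\,h_\X(z+Z_n),\qquad
x(z)=\frac1T\sum_{n=0}^{T-1}\E\,\xi_\X(z+Z_n).
\]
The point $x(z)$ lies in $\X$ and is a subgradient of the convex function $\Phi$ at $z$. It is an average of solutions to linear optimization problems over $\X$, and computing it takes no queries.

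\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1.} Start with $z_0=0$. For $t=1,\dots,T$:
\begin{enumerate}
\item Set $x_t=x(z_{t-1})$ and draw $J\sim\bar q$.
\item Query $\partial_Jf(x_t)$, and call the answer $Y$.
\item Set $z_t=z_{t-1}-Ye_J/\bar q_J$.
\end{enumerate}
Output $\frac1T\sum_tx_t$.}}
\medskip

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $R=\E h_\X(Z_T)$. Jensen's inequality gives $\Phi\ge h_\X$ and $\Phi(0)\le R$. If we add one independent step to the argument of $\Phi$, the sum telescopes. Since $h_\X$ is subadditive, for every $z$ we get
\begin{equation}\label{eq:telescope}
\E\Phi(z+Z_1)-\Phi(z)=\frac{\E h_\X(z+Z_T)-h_\X(z)}T\le\frac RT .
\end{equation}

Fix $z=z_{t-1}$, and let $D(a)=\Phi(z+a)-\Phi(z)-\ip{x(z)}a$. This function is convex and nonnegative. Since $|Y|\le1$, for $a=e_J/\bar q_J$ we have
\[
D(-Ya)\le D(a)+D(-a)=\Phi(z+a)+\Phi(z-a)-2\Phi(z).
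\]
By \eqref{eq:telescope}, the right side has mean at most $2R/T$. By (O1), the conditional mean of $Ya$ is $\nabla f(x_t)$. Summing over $t$ gives
\[
\E\Phi(z_T)\le3R-\sum_t\E\ip{\nabla f(x_t)}{x_t}.
\]
For a minimizer $x^*$ of $f$, we also have $\E\Phi(z_T)\ge\E\ip{z_T}{x^*}=-\sum_t\E\ip{\nabla f(x_t)}{x^*}$. By convexity of $f$, the expected error is at most $3R/T$.

It remains to bound $R$. By Jensen's inequality, $R$ is at most $\sqrt{\pi/2}$ times the same expectation with the random signs replaced by standard Gaussians. Condition on the number $N_j$ of steps in each direction $j$. The resulting vector has independent Gaussian coordinates, with variances
\[
N_j/\bar q_j^{\,2}\le2m/q_j,\qquad\text{where } m=\max_iN_i/\bar q_i .
\]
Increasing variances can only increase the mean of a convex function, so $R\le\sqrt\pi\,W\sqrt{\E m}$.

Each $N_j/\bar q_j$ is a sum of $T$ independent variables in $[0,2p]$ with mean one. Therefore $\E e^{m/(2p)}\le p\,e^{(e-1)T/(2p)}$, and $\E m\le2p\ln p+(e-1)T\le4T$. We conclude that $3R/T\le6\sqrt\pi\,W/\sqrt T\le11W/\sqrt T$.
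\end{proof}

\section{Lower bounds for every feasible set}\label{sec:lower}

\begin{theorem}[General lower bound]\label{thm:lower}
For every $\X$ and $\Gamma$ there is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$,
\[
\Q(\epsilon)\ge\frac{cW^2}{\epsilon^2\ln p}.
\]
If $\X$ contains a translate of the box $\prod_j[-a_j,a_j]$ with all $a_j>0$, then also $\Q(\epsilon)\ge c\big(\sum_j(\Gamma_ja_j)^{2/3}\big)^3/\epsilon^2$ for sufficiently small $\epsilon$.
\end{theorem}

The proof uses product trial states. It gives no explicit bound on $\epsilon_0$, on the number of qubits, or on the locality of $H$. The next theorem controls all three at the cost of four more logarithms.

\begin{theorem}[2-local lower bound]\label{thm:local}
For every $\X$ and $\Gamma$, and every $\epsilon\le Wp^{-C}$, there are a product-state ansatz on $2p+1$ qubits and a family of admissible 2-local Hamiltonians on which expected error $\epsilon$ requires at least $cW^2/(\epsilon^2\ln^5p)$ queries.
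\end{theorem}

\subsection{Why linear objectives do not suffice}\label{sec:linear}

The following example motivates the construction. It adapts the norm-estimation idea of \cite{MXJ} to coordinate queries.

Let $p=m^3$, split the coordinates into $m$ blocks of size $m^2$, and take $\X=\{x:\sum_i\|x^{(i)}\|_2\le1\}$. Some block has $q$-mass at most $1/m$, and $\X$ contains the cube of half-side $1/m$ in that block. This gives $W^2\ge cm^5=cp^{5/3}$.

Now let the objective be $\ip bx$, with $\pm1$ samples of each $b_j$, and let $\epsilon\le1$. Form two independent empirical means of $b^{(i)}$, each from $\lceil m/\epsilon^2\rceil$ samples per coordinate. Their inner product has mean $\|b^{(i)}\|_2^2$ and variance at most $2\epsilon^2\|b^{(i)}\|_2^2+\epsilon^4$. The square root of its positive part therefore estimates $\|b^{(i)}\|_2$ with mean square error $O(\epsilon^2)$. Medians of $O(\ln m)$ repetitions find a block whose norm is within $O(\epsilon)$ of the largest, in expectation. Another $O(m^4/\epsilon^2)$ samples estimate that block to Euclidean error $\epsilon$.

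The total cost is $O(p^{4/3}\ln p/\epsilon^2)$, polynomially below $W^2/\epsilon^2$. Hard instances on this body must therefore be nonlinear.

\subsection{Reduction to a hidden-field problem}

Let $\psi:\R^p\to\R$ be convex, and let $\B\subset\R^p$ be bounded. For $b\in\B$ put
\[
F_b(x)=\psi(x)-\ip bx .
\]
A \emph{$T$-step procedure} knows $\psi$ and $\B$. It chooses $T$ coordinates, adaptively and possibly at random. On choosing $j$, it observes $b_j$ plus independent Gaussian noise of variance $T$. It then outputs $\hat x\in\X$, and its \emph{regret} is $F_b(\hat x)-\min_\X F_b$. We call $(\psi,\B)$ \emph{$\Delta$-hard on $\X$} if, for every $T$ and every $T$-step procedure, the supremum over $b\in\B$ of the expected regret is at least $\Delta$.

\begin{lemma}\label{lem:transfer}
If $(\psi,\B)$ is $\Delta$-hard on $\X$, then $\Q(\epsilon)\ge\Delta^2/(64\epsilon^2)$ for sufficiently small $\epsilon$.

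Suppose in addition that $\psi$ is a quadratic form. Let $\Lambda\ge p$ bound the absolute values of its coefficients, of the entries of all vectors in $\B\cup\X$, and of $\Delta$ and $1/\Delta$. Then the bound holds for all $\epsilon\le\Lambda^{-C}$, with a product-state ansatz on $2p+1$ qubits and 2-local Hamiltonians.
\end{lemma}

\begin{proof}
\emph{The instance.} Choose a polynomial $\psi_0$ whose Hessian is positive definite on $\X$ and which satisfies $|\psi_0-\psi|\le\Delta/8$ there. To obtain one, mollify $\psi$, add a small multiple of $\|x\|_2^2$, and approximate in $C^2(\X)$. Let $d$ be its degree.

We use qubits $(j,l)$ for $j\le p$ and $l\le d$, all starting in $|0\rangle$. One further qubit, labeled $*$, starts in the state with $\langle Z_*\rangle=-\langle X_*\rangle=1/\sqrt2$. For a small $\omega>0$, the generators are $A_j=\omega\sum_lY_{j,l}$. The trial state is a product state with
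\[
\langle X_{j,l}\rangle=\omega\tilde x_j,\qquad\tilde x_j:=\sin(\omega x_j)/\omega .
\]
Replace each monomial $\prod_jx_j^{a_j}$ of $\psi_0$ by $\prod_j\prod_{l\le a_j}(X_{j,l}/\omega)$. This gives a Hamiltonian $H_0$ with expectation $\psi_0(\tilde x)$.

For an integer $T$, put $\kappa=1/(2\sqrt{\pi T})$ and $\beta_j=\operatorname{erf}(b_j/\sqrt{2T})\in(-1,1)$. Define
\begin{equation}\label{eq:Hb}
H_b=\kappa H_0+\frac1{4\omega}\sum_{j=1}^p\Big[(1+\beta_j)X_{j,1}X_*+(1-\beta_j)X_{j,1}Z_*\Big].
\end{equation}
The objective is $\kappa G_b$, where
\[
G_b(x)=\psi_0(\tilde x)-\ip{\tilde b}{\tilde x},\qquad\tilde b_j=\sqrt{\pi T/2}\,\beta_j .
\]
Note that $|\tilde b_j|\le|b_j|$ and $|\tilde b_j-b_j|\le|b_j|^3/(6T)$.

\emph{Admissibility.} As $\omega\to0$, the map $x\mapsto\tilde x$ tends to the identity in $C^2(\X)$. We can therefore fix $\omega$, independently of $T$ and of $b\in\B$, so that on $\X$ the function $G_b$ is convex and within $\Delta/16$ of $\psi_0(x)-\ip{\tilde b}x$.

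The light cone of $Y_{j,l}$ is a single qubit. If $E_0$ is the sum of the absolute Pauli coefficients of $H_0$, then (O1) gives
\[
\Gamma_j(H_b,\Theta)\le\tfrac12+\kappa\,\omega dE_0 .
\]
Hence there is $T_0$ such that, for $T\ge T_0$, every $H_b$ is admissible and $|G_b-F_b|\le\Delta/4$ on $\X$.

\emph{Simulation.} The two terms in the $j$th bracket of \eqref{eq:Hb} have the same support, and the sum of their coefficients does not depend on $b$. Neither occurs in $H_0$. By (O2), on any query, the magnitude of the answer is independent of $b$. So is the probability of selecting a given bracket or a given term of $H_0$.

Within bracket $j$, the first term is selected with probability $(1+\beta_j)/2$. This is exactly the probability that an observation of $b_j$ is positive. A procedure can therefore simulate any query with at most one observation.

It follows that a $T$-query algorithm with error $\epsilon$ yields a $T$-step procedure with expected regret at most $\epsilon/\kappa+\Delta/2$. Hardness then forces $\epsilon\ge\Delta/(4\sqrt{\pi T})$. This inequality fails for $T=\lfloor\Delta^2/(64\epsilon^2)\rfloor$, and that value is at least $T_0$ once $\epsilon$ is small.

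\emph{The quadratic case.} Take $\psi_0=\psi+\Delta\|x\|_2^2/(8\Lambda^3)$. Then $d=2$, $H_b$ is 2-local, and $\nabla^2\psi_0\succeq I/(4\Lambda^4)$. On $\X$, the function $\tilde x_j-x_j$ and its first two derivatives are bounded by $\omega^2\Lambda^3$. Replacing $x$ by $\tilde x$ thus changes the value and the Hessian of $\psi_0(x)-\ip{\tilde b}x$ by at most $\omega^2\Lambda^{O(1)}$. We may take $\omega=\Lambda^{-O(1)}$, and then $E_0$ and $T_0$ are $\Lambda^{O(1)}$.
\end{proof}

A translation of $\X$ can be absorbed into the starting state of this ansatz. We may therefore translate $\X$ freely when applying the lemma.

\subsection{Proof of Theorem~\ref{thm:lower}: the general lower bound}

We first construct a family of candidate solutions that depend on all coordinates of the field in a balanced way. We then charge each candidate a price for any imbalance. The function $\psi$ will encode these prices.

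\subsubsection{Smoothed maximizers}

For $0<\rho\le1/4$ and $v\in\R^p$, define
\[
y(v)=\E\,\xi\big(\rho v+\sqrt{1-\rho^2}\,g\big)\in K,\qquad
m_j(v)=\E\big[g_j\,\xi_j\big(\rho v+\sqrt{1-\rho^2}\,g\big)\big].
\]
Monotonicity of $\xi_j$ gives $m_j(v)\ge0$. Also $\sum_jm_j(v)\le\E h_K(g)=W$.

Let $u$ be a standard Gaussian vector. Conditioning on $\rho u+\sqrt{1-\rho^2}\,g$ and using \eqref{eq:balance}, we get
\begin{equation}\label{eq:means}
\E\ip u{y(u)}=\rho W,\qquad\E\,m_j(u)=\sqrt{1-\rho^2}\,Wq_j .
\end{equation}
Call $\rho$ \emph{flat} for $\X$ if
\begin{equation}\label{eq:flat}
\sum_j\E\,m_j(u)^2/q_j\le4W^2 .
\end{equation}

\begin{lemma}\label{lem:flat}
The value $\rho=1/(4\sqrt{\ln p})$ is flat for every convex body. The value $\rho=1/4$ is flat for every axis-parallel box.
\end{lemma}

\begin{proof}
Let $n_j(z)=\sqrt2\,\E[g_j\xi_j((z+g)/\sqrt2)]$. The arguments just given show that $n_j\ge0$, that $\sum_jn_j\le\sqrt2\,W$, and that $\E\,n_j(u)=Wq_j$.

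The vector $g''=(\sqrt{1-2\rho^2}\,g'+g)/\sqrt{2-2\rho^2}$ is standard Gaussian, and $\E[g\mid g'']=g''/\sqrt{2-2\rho^2}$. Hence
\[
U_{\sqrt2\rho}\,n_j(v)=\sqrt2\,\E\big[g_j\,\xi_j\big(\rho v+\sqrt{1-\rho^2}\,g''\big)\big]=\frac{m_j(v)}{\sqrt{1-\rho^2}} .
\]
Put $r=2\rho^2=1/(8\ln p)$. Fact~\ref{fact:hyper} gives
\[
\E\,m_j(u)^2\le\|n_j\|_{1+r}^2\le\big((\sqrt2\,W)^r\,Wq_j\big)^{2/(1+r)}\le2W^2q_j^{2/(1+r)} .
\]
By concavity, $\sum_jq_j^{(1-r)/(1+r)}\le p^{2r}=e^{1/4}<2$. This proves \eqref{eq:flat}.

If $K$ is a box with half-sides $a_j'$, then $m_j(v)\le a_j'\,\E|g_j|=\E[g_j\xi_j(g)]=Wq_j$ for every $v$ and $\rho$. So \eqref{eq:flat} holds in this case too.
\end{proof}

\subsubsection{Pricing the candidates}

Fix a flat $\rho$, and put $t=4\rho\le1$. Define
\begin{align*}
\Pi(v)&=\frac1t\Big(W-\sum_jm_j(v)\Big)+\frac t{64W}\sum_j\frac{m_j(v)^2}{q_j},\\
\phi(z)&=\sup_{v\in\R^p}\big\{\ip z{y(v)}-\Pi(v)\big\}.
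\end{align*}
Since $\Pi\ge0$ and $K$ is bounded, $\phi$ is a finite convex function. It is the best net gain available when the field is $z$. The next lemma compares full knowledge of the field with the knowledge that a procedure can acquire.

\begin{lemma}\label{lem:gap}
Let $u$ be standard Gaussian, and run any $T$-step procedure on the field $b=\sigma\odot u/16$. Let $\hat u$ be the posterior mean of $u$ given the transcript. Then
\[
\E\,\phi(u)\ge\rho W/2\qquad\text{and}\qquad\E\,\phi(\hat u)\le\rho W/4 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:means} and \eqref{eq:flat}, $\E\,\Pi(u)\le\rho^2W/t+tW/16=\rho W/2$. Choosing $v=u$ in the definition of $\phi(u)$ proves the first inequality.

For the second, fix $z,v\in\R^p$ and $s\in[0,1]^p$. Bound $h_K$ from below by testing against the point $\xi(\rho v+\sqrt{1-\rho^2}\,g)\in K$. This gives
\begin{align*}
\E\,h_K\big(tz+\sqrt{1-t^2s}\odot g\big)
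&\ge t\ip z{y(v)}+\sum_j\sqrt{1-t^2s_j}\;m_j(v)\\
&\ge t\ip z{y(v)}+\sum_jm_j(v)-t^2\sum_js_jm_j(v).
\end{align*}
The arithmetic--geometric mean inequality and $s_j^2\le s_j$ imply
\[
s_jm_j(v)\le\frac{m_j(v)^2}{64Wq_j}+16Wq_js_j .
\]
Substitute this bound, divide by $t$, and take the supremum over $v$. We obtain
\begin{equation}\label{eq:key}
\phi(z)\le\frac1t\Big(\E\,h_K\big(tz+\sqrt{1-t^2s}\odot g\big)-W\Big)+16tW\sum_jq_js_j .
\end{equation}

Suppose that the procedure observes coordinate $j$ a total of $N_j$ times. Its choices depend on $u$ only through earlier observations, so the posterior of $u$ is a product of Gaussians. Each observation of coordinate $j$ adds $1/(256q_jT)$ to the precision of $u_j$. Write the posterior variance of $u_j$ as $1-s_j$. Then $s_j\le N_j/(256q_jT)$, and so
\[
\sum_jq_js_j\le1/256
\]
for every transcript.

Given the transcript, the two vectors
\[
t\hat u+\sqrt{1-t^2s}\odot g\qquad\text{and}\qquad tu+\sqrt{1-t^2}\,g
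\]
are both Gaussian, with mean $t\hat u$ and covariance $\diag(1-t^2s_j)$. Unconditionally the second is standard Gaussian, so the first is too. Apply \eqref{eq:key} with $z=\hat u$ and average over transcripts. The first term on the right has mean zero. This leaves $\E\,\phi(\hat u)\le16tW/256=\rho W/4$.
\end{proof}

\subsubsection{Completing the proof}

\begin{lemma}\label{lem:hard}
If $\rho$ is flat for $\X$, then every convex body $\X'\supseteq\X$ has a $(\rho W/128)$-hard pair. Here $W$ is the width \eqref{eq:W} of $\X$.
\end{lemma}

\begin{proof}
Let $K'=\sigma\odot\X'$, $D=\max_{y\in K'}\|y\|_2$ and $R=48Dp/(\rho W)$. Define
\[
\chi(y)=\max_{\|z\|_2\le R}\{\ip zy-\phi(z)\},\qquad\ell_z(y)=\chi(y)-\ip zy .
\]
Take $\psi(x)=\chi(\sigma\odot x)/16$ and $\B=\{\sigma\odot u/16:\|u\|_2\le R\}$. For $b=\sigma\odot u/16$, we then have $F_b(x)=\ell_u(\sigma\odot x)/16$.

The definition of $\phi$ implies $\chi(y(v))\le\Pi(v)$ for all $v$. Consequently
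\[
\min_{K'}\ell_u\le-\phi(u)\qquad\text{for all }u.
\]
In the other direction, for all $z\in\R^p$ and $y\in K'$,
\[
\ell_z(y)\ge-\phi(z)-2D\|z\|_2^2/R .
\]
For $\|z\|_2\le R$, this follows from the definition of $\chi$. For larger $z$, it follows from $\chi(y)\ge-\phi(0)$ and the fact that $\phi$ is $D$-Lipschitz.

Now draw $u$ from the standard Gaussian and run a procedure with output $\hat x$. Let $\hat y=\sigma\odot\hat x$. Since $\ell_u$ is affine in $u$, we have $\E\,\ell_u(\hat y)=\E\,\ell_{\hat u}(\hat y)$. Lemma~\ref{lem:gap} and $\E\|\hat u\|_2^2\le p$ give
\[
\E\Big[\ell_u(\hat y)-\min_{K'}\ell_u\Big]\ge\frac{\rho W}4-\frac{2Dp}R .
\]
When $\|u\|_2>R$, the function $\ell_u$ is $2\|u\|_2$-Lipschitz, so the bracket is at most $4D\|u\|_2^2/R$. Such $u$ contribute at most $4Dp/R$ to the mean. The remaining $u$, which correspond to $b\in\B$, contribute at least $\rho W/4-6Dp/R=\rho W/8$. Dividing by 16 finishes the proof.
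\end{proof}

The first claim of Theorem~\ref{thm:lower} follows from Lemmas~\ref{lem:flat}, \ref{lem:hard} and~\ref{lem:transfer}. For the second, apply Lemmas~\ref{lem:flat} and~\ref{lem:hard} to the box, with the feasible set as the larger body. By H\"older's inequality, the width of the box is
\begin{equation}\label{eq:box}
\sqrt{2/\pi}\,\min_q\sum_j\frac{a_j}{\sqrt{q_j}}=\sqrt{2/\pi}\,\Big(\sum_ja_j^{2/3}\Big)^{3/2}.
\end{equation}
Lemma~\ref{lem:transfer} again gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:local}: 2-local Hamiltonians}

We now need a quadratic $\psi$. We obtain it from a large linear image of $\X$ to which no single coordinate contributes much.

\begin{lemma}\label{lem:projection}
There are an integer $1\le k\le p$, a number $\nu>0$, and a $k\times p$ matrix $L$ of rank $k$ whose columns have Euclidean norm at most one, such that
\[
\Pr[\nu g\in L\X-L\X]\ge\tfrac12\qquad\text{and}\qquad k^{3/2}\nu\ge\frac{cW}{\ln^{5/2}p}.
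\]
Here $g$ is standard Gaussian in $\R^k$.
\end{lemma}

\begin{proof}
The $p\times p$ matrix $M=\E[\xi(g)g^\top]$ is the Hessian at zero of the convex function $z\mapsto\E h_K(z+g)$. It is therefore symmetric and positive semidefinite. By \eqref{eq:balance}, $M_{jj}=Wq_j$.

Apply Fact~\ref{fact:K} to $\xi-\xi(0)$ and the norm with unit ball $K-K$. By Markov's inequality, for $\tau=C\ln p$ we have $Mg/\tau\in K-K$ with probability at least $1/2$.

The eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $M$ sum to $W$. Since $\sum_{k\le p}1/k\le2\ln p$, some $k$ satisfies $k\lambda_k\ge W/(2\ln p)$. Let the rows of $V$ be the first $k$ orthonormal eigenvectors, and define
\[
L=\frac{\lambda_k^{3/2}}{\sqrt W}\,\diag(\lambda_1,\dots,\lambda_k)^{-1}\,V\diag(\sigma),\qquad
\nu=\frac{\lambda_k^{3/2}}{\tau\sqrt W}.
\]
The bound on $k^{3/2}\nu$ is immediate. For $i\le k$ we have $\lambda_k^3/\lambda_i^2\le\lambda_i$, so
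\[
\|Le_j\|_2^2\le\frac1{Wq_j}\sum_{i\le k}\lambda_iV_{ij}^2\le\frac{M_{jj}}{Wq_j}=1 .
\]
Finally, if $Mg/\tau=\sigma\odot(x-x')$ with $x,x'\in\X$, then $Lx-Lx'=\nu Vg$. The vector $Vg$ is standard Gaussian in $\R^k$.
\end{proof}

For $a>0$, the substitution $(\X,H,A_j,\epsilon)\mapsto(a\X,aH,A_j/a,a\epsilon)$ preserves the problem and its normalizations. We may thus assume that $W=1$ and $0\in\X$. Let $U=L\X$.

\paragraph{A prior supported on $U$.}
By Fubini's theorem,
\[
\int_{\R^k}\Pr[\nu g\in U-U,\ \nu g+z_0\in U]\,dz_0\ge\tfrac12\vol(U).
\]
The integrand vanishes outside $2U-U$. This set lies in a translate of $2(U-U)$, so its volume is at most $8^k\vol(U)$ by Fact~\ref{fact:convex}(iii). Hence $\Pr[\nu g+z_0\in U]\ge16^{-k}$ for some $z_0$.

Let $z$ have the law of $\nu g+z_0$ conditioned on lying in $U$. Its density is at most $16^k(2\pi\nu^2)^{-k/2}$. Its differential entropy is therefore at least $\frac k2\ln(2\pi\nu^2/256)$.

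\paragraph{The hard pair.}
Put $\gamma=\sqrt k/\nu$, $\psi(x)=\frac\gamma2\|Lx\|_2^2$ and $b=\gamma L^\top z$, with $\B=\gamma L^\top U$. Since $z\in L\X$, the regret of $\hat x$ is $\frac\gamma2\|L\hat x-z\|_2^2$.

At every step, the posterior density of $z$ is a Gaussian density of covariance $\nu^2I$ times a log-concave function. By Fact~\ref{fact:BL}, each $b_j=\gamma\ip{Le_j}z$ has posterior variance at most $\gamma^2\nu^2=k$. The next observation therefore carries at most $\frac12\ln(1+k/T)\le k/(2T)$ nats of information about $z$. The whole transcript carries at most $k/2$.

The conditional entropy of $z$ given the transcript is thus at least $\frac k2\ln(2\pi\nu^2/(256e))$. Since Gaussians maximize entropy for a given second moment, it is also at most $\frac k2\ln(2\pi e\,\E\|L\hat x-z\|_2^2/k)$. Comparing the two gives
\[
\frac\gamma2\,\E\|L\hat x-z\|_2^2\ge\frac{\gamma k\nu^2}{512e^2}=\frac{k^{3/2}\nu}{512e^2}.
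\]
So the pair is $\Delta$-hard with $\Delta=c/\ln^{5/2}p$.

By \eqref{eq:l1l2} and the diameter bound for $K$, every $x\in\X$ has $\|x\|_1\le\sqrt{2\pi}$. Also $\gamma\le Cp^2\ln^{5/2}p$. The coefficients of $\psi$ and the entries of $b$ are $O(\gamma)$. The second part of Lemma~\ref{lem:transfer} now applies with $\Lambda=p^{O(1)}$. \qed

\section{Which geometry is the natural one?}\label{sec:geometry}

\subsection{Width and pulse-duration entropy}

\begin{theorem}\label{thm:entropy}
For every convex body $\X$ and positive vector $\Gamma$, we have $cS\le W\le CS\ln^3p$.
\end{theorem}

\begin{proof}
By \eqref{eq:l1l2}, a cover of $K$ by Euclidean balls of radius $r$ gives a cover of $\X$ by $l_1$ balls of radius $r$. The first inequality follows from Fact~\ref{fact:convex}(i).

For the second, take $k,\nu,L$ from Lemma~\ref{lem:projection}, and let $B_1$ be the $l_1$ unit ball. The body $LB_1$ is the convex hull of $2p$ vectors of norm at most one, so its Gaussian width is at most $2\sqrt{\ln p}$. By Fact~\ref{fact:convex}(ii), $\vol(LB_1)^{1/k}\le C\sqrt{\ln p}/k$.

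The set $L\X-L\X$ is covered by $N(r)^2$ translates of $2rLB_1$. The density of $\nu g$ is at most $\nu^{-k}$. Therefore, for a universal constant $C_0$,
\[
\frac12\le N(r)^2\left(\frac{C_0\,r\sqrt{\ln p}}{k\nu}\right)^k .
\]
At $r=k\nu/(8C_0\sqrt{\ln p})$, this gives $N(r)\ge2^k$. Hence $S\ge ck^{3/2}\nu/\sqrt{\ln p}\ge cW/\ln^3p$.
\end{proof}

\subsection{Comparison with SGD and SMD}

Let $V_1$ and $V_2$ be the infima of $R_1\|\Gamma\|_2$ and $R_2\|\Gamma\|_1$ over all rescalings of the individual parameters. Up to logarithms, $V_1^2/\epsilon^2$ and $V_2^2/\epsilon^2$ are the best forms of the SMD and SGD bounds in \eqref{eq:HN}.

\begin{proposition}\label{prop:compare}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\X$ and $\Gamma$, we have $V_1\le V_2$ and $W/(2\sqrt{\ln p})\le V_1\le\sqrt{2\pi p}\,W$.
\item[(b)] If $\X$ is invariant under changing the sign of any coordinate, then $V_1\le\sqrt{\pi/2}\,W$.
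\item[(c)] If $\X=\{0\le\theta_1\le\dots\le\theta_p\le1\}$ and all $\Gamma_j=1$, then $V_1^2\ge p^3/4$, while $\Q(\epsilon)=\Theta(p^2/\epsilon^2)$ for sufficiently small $\epsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
Start from $\Gamma_j=1$. The rescaled parameter $x_j/\gamma_j$ has normalization $\gamma_j$. Take the probability vector $r_j\propto\gamma_j^2$ for $V_1$, and $r_j\propto\gamma_j$ for $V_2$. With $x^0$ ranging over centers, this gives
\[
V_1=\inf_{r,x^0}\max_{x\in\X}\sum_j\frac{|x_j-x^0_j|}{\sqrt{r_j}},\qquad
V_2=\inf_{r,x^0}\max_{x\in\X}\Big(\sum_j\frac{(x_j-x^0_j)^2}{r_j^2}\Big)^{1/2}.
\]

(a) Cauchy--Schwarz gives $V_1\le V_2$. H\"older's inequality gives $W\le V_1\,\E\|g\|_\infty\le2\sqrt{\ln p}\,V_1$. Choosing $r=q$ and $x^0\in\X$ bounds $V_1$ by $\sqrt p$ times the Euclidean diameter of $K$. That diameter is at most $\sqrt{2\pi}\,W$.

(b) By symmetry,
\[
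W=\E\max_{x\in\X}\sum_j\sigma_j|g_j||x_j|\ge\sqrt{2/\pi}\,\max_{x\in\X}\sum_j\sigma_j|x_j|\ge\sqrt{2/\pi}\,V_1 .
\]

(c) The body contains $0$ and the all-ones vector $\mathbf 1$, so $V_1\ge\frac12\inf_r\sum_jr_j^{-1/2}=p^{3/2}/2$. Its vertices have the form $(0,\dots,0,1,\dots,1)$. Hence $h_\X(g)$ is the maximum of a Gaussian random walk with $p$ steps, and its mean is at most $2\sqrt p$ by Doob's inequality. The uniform design gives $W\le2p$, and Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, take $\psi=0$ and $\B=\{\pm\mathbf 1/2\}$. The two regrets of any output sum to $p/2$. The two transcript distributions have relative entropy at most $1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. The pair is therefore $(p/8)$-hard, and Lemma~\ref{lem:transfer} applies.
\end{proof}

By (a) and Theorem~\ref{thm:lower}, for small $\epsilon$ no algorithm improves on $V_1^2/\epsilon^2$ by more than a factor $O(p\ln p)$. By (b), the possible improvement is only $O(\ln p)$ on sign-symmetric sets. By (c), a factor $\Omega(p)$ does occur.

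\subsection{Sharpness}

For a box, \eqref{eq:box} and Theorems~\ref{thm:upper} and~\ref{thm:lower} give $\Q(\epsilon)=\Theta(W^2/\epsilon^2)$ for small $\epsilon$. Boxes also show that the bounds \eqref{eq:HN} are tight on balls, for every $\Gamma$. The Euclidean ball of radius $R_2$ contains the box with $a_j=R_2\sqrt{\Gamma_j/\|\Gamma\|_1}$. The $l_1$ ball of radius $R_1$ contains the box with $a_j=R_1\Gamma_j^2/\|\Gamma\|_2^2$. For small $\epsilon$, Theorem~\ref{thm:lower} gives respectively
\[
\Q(\epsilon)\ge cR_2^2\|\Gamma\|_1^2/\epsilon^2\qquad\text{and}\qquad\Q(\epsilon)\ge cR_1^2\|\Gamma\|_2^2/\epsilon^2 .
\]

Finally, the logarithm in Theorem~\ref{thm:lower} cannot be removed.

\begin{proposition}
Let $\X=\{\theta\ge0:\sum_j\theta_j\le1\}$, with all $\Gamma_j=1$. Then $W^2=\Theta(p\ln p)$, and $\Q(\epsilon)=\Theta(p/\epsilon^2)$ for sufficiently small $\epsilon$.
\end{proposition}

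\begin{proof}
The uniform design gives $W\le2\sqrt{p\ln p}$. Any design has at least $p/2$ entries that are at most $2/p$. Maximizing over the corresponding vertices and the origin gives $W\ge c\sqrt{p\ln p}$. The lower bound on $\Q$ now follows from Theorem~\ref{thm:lower}.

For the upper bound, run the policy of Fact~\ref{fact:INF} with one arm for each vertex $0,e_1,\dots,e_p$. Let $x_t$ be the mean vertex under its sampling distribution in round $t$. The arm at the origin has loss $1/2$. Arm $j$ has loss $(1+Y)/2$, where $Y$ is the answer to a query for $\partial_jf(x_t)$. Only the chosen arm needs a query. Fact~\ref{fact:INF} gives
\[
\E\sum_t\ip{\nabla f(x_t)}{x_t-x}\le C\sqrt{pT}
\]
for every vertex $x$, and hence for every $x\in\X$. By convexity, the average of the $x_t$ has expected error at most $C\sqrt{p/T}$.
\end{proof}

\section{Conclusion and open questions}\label{sec:conclusion}

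At high precision, the worst-case cost of convex variational optimization in the model of \cite{HN} is $W^2/\epsilon^2$ to within one logarithm, for every convex body. Up to further logarithms, it can be read from the covering numbers of the body in the pulse-duration distance. When only $\X$, $\Gamma$ and convexity are promised, higher-order queries, changes of ansatz and adaptive allocation of measurements together save at most a factor $O(\ln p)$ over Algorithm~1.

Several questions remain. Boxes and the simplex show that $W$ does not give the cost up to a constant factor on all bodies, and we do not know a geometric quantity that does. We also do not know whether the lower bound with a single logarithm holds for 2-local Hamiltonians at inverse polynomial precision. Our hard Hamiltonians have long-range interactions, and most of their Pauli weight cancels in expectation on the trial states. It would be interesting to know how much a promise of geometric locality lowers the cost. Finally, one could ask for a similar description when $f$ is promised to be strongly convex in an arbitrary norm.

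\end{document}
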